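# An Inverse Theorem for Private Computation on Coded Data over Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star-product scheme for private computation accepts any linear space of functions, but on coded data it has been used only for polynomials of low degree. We ask which classes of functions any one-round scheme, linear or not, can compute privately. Fix a finite output alphabet and a systematic $[N,K]$ Reed–Solomon code over a prime field, with $K\ge2$ and $T$ colluding servers, and let the length of the uniformly random data vectors grow. A class can be computed at non-vanishing rate, for each fixed positive error probability, if and only if its members are approximated by functions of boundedly many public functions and boundedly many secret polynomials of degree at most $\lfloor (N-T-1)/(K-1)\rfloor$. For schemes acting on a single data matrix, we extend the characterization to all systematic linear codes over prime fields with pairwise independent columns. For such schemes with zero error on Reed–Solomon storage with $N\ge K+T$, an exact version holds for affine-invariant classes and can fail without invariance.

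## I. Introduction

### A. Background and Summary of Results

In private computation [1], a user evaluates a secret function on data held by $N$ servers, any $T$ of which may pool their queries. Karpuk [2] considered data vectors $x_1,\dots,x_K$ of length $M$, encoded as $y_1,\dots,y_N$ by a systematic code $\mathcal C$, and gave a scheme for every linear query space $\mathcal Q$. Its rate depends on the code $\mathcal C^{\mathcal Q}$ spanned by the words $(\psi(y_1),\dots,\psi(y_N))$ with $\psi\in\mathcal Q$, and is zero if that code is the whole space. For a Reed–Solomon (RS) code with $K\ge2$, and the space of polynomials up to a given degree, the rate is positive exactly when that degree is at most
$$G=\left\lfloor \frac{N-T-1}{K-1}\right\rfloor. \tag{1}$$
Later schemes [3], [4], [5] improve the rate or add robustness, and are again schemes for polynomials.

We ask whether any other query spaces are possible when queries, answers and decoding are unrestricted. Two enlargements come for free. The user can compute a few secret polynomials and combine their values arbitrarily. Also, the systematic servers can evaluate a few *public* functions of any complexity. We prove that, over a prime field, these are the only enlargements. All our results concern one-round schemes and uniform data, with the code and the output alphabet fixed as $M$ grows.

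- **RS codes (Theorem 1).** Over a prime field, a class has non-vanishing rate at each fixed positive error level if and only if it is approximately generated by boundedly many public functions and secret polynomials of degree at most $G$. The converse allows coding across arbitrarily many data matrices.
- **Other codes (Theorem 2).** For a single data matrix, the same holds for every systematic code over a prime field with pairwise independent columns, with the polynomials replaced by an explicit group of functions. For binary codes this group can reach far beyond the scheme of [2].
- **Zero error (Theorems 3 and 4).** Consider a single data matrix and an RS code over a prime field with $N\ge K+T$. An affine-invariant class has zero-error schemes with bounded download if and only if each member is exactly a function of boundedly many polynomials of degree at most $G$. Without invariance this fails, even if public functions are allowed. For each Mersenne prime $2^t-1\ge7$ we compute a linear space of dimension $\Theta(M^t)$ from four servers, although $G=2$.

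To our knowledge, no characterization of privately computable query spaces on coded data has been given before. Ours is qualitative: we do not estimate the number of polynomials.

### B. Some Fourier-Analytic Preliminaries

Throughout, $\mathbb F$ is a finite field of characteristic $p$, $V=\mathbb F^M$, logarithms are binary, and $\chi(a)=e^{2\pi i a}$. Functions on $V$ are treated as random variables of a uniform point. Conditioning on a set $\mathcal B$ of functions means conditioning on all their values. A function of those values is *determined by* $\mathcal B$.

*1) Polynomials.* Let $\mathcal P_d$ be the space of polynomials on $V$ of degree at most $d$ without constant term. Write $\Delta_hP(x)=P(x+h)-P(x)$. The group $\mathcal N_d$ of *non-classical polynomials* consists of the maps $P:V\to\mathbb R/\mathbb Z$ with $P(0)=0$ and $\Delta_{h_1}\cdots\Delta_{h_{d+1}}P=0$ for all $h_i\in V$. By [6, Lemma 1.7], their values lie in $p^{-d}\mathbb Z/\mathbb Z$. If $\mathbb F$ is prime and $d<p$, the same lemma gives $\mathcal N_d=\mathcal P_d$, where $a\in\mathbb F$ is identified with $a/p$.

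*2) Gowers Norms.* For $f:V\to\mathbb C$, put $\partial_hf(x)=f(x+h)\overline{f(x)}$ and
$$\|f\|_{U^{d+1}}=\big|\mathbb E\,\partial_{h_1}\cdots\partial_{h_{d+1}}f(x)\big|^{1/2^{d+1}}.$$
This norm is multiplicative under tensor products, and $|\langle f,\chi(P)\rangle|\le\|f\|_{U^{d+1}}$ for $P\in\mathcal N_d$. The following result of Hatami, Hatami and Lovett rests on the inverse theorem of Bergelson, Tao and Ziegler [6], [7].

**Proposition 1** ([8, Corollary 3.5, Theorem 3.7, Remark 3.8]). *Let $d,j\ge1$, $\delta>0$ and $\tau:\mathbb N\to(0,1)$. For any $j$ functions $f:V\to[0,1]$ there is a subgroup $\mathcal B\subseteq\mathcal N_d$, of order bounded in terms of $p,d,j,\delta,\tau$, with these properties.*

1. *$\|f-\mathbb E[f\mid\mathcal B]\|_{U^{d+1}}\le\delta$ for each $f$.*
2. *$\mathcal B$ is closed under $P(x)\mapsto P(\lambda x)$ for $\lambda\in\mathbb F_p$.*
3. *For any $a$, any $P_i\in\mathcal B$ and any $v_i\in\mathbb F_p^a$, the function $R(X)=\sum_iP_i(Xv_i)$ on $V^a$ vanishes identically or satisfies $|\mathbb E\chi(R)|\le\tau(|\mathcal B|)$.*

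Here $\mathcal B$ is the group generated by the homogeneous polynomials of the factor in [8]. For $d=0$, property 1 holds with $\mathcal B=\{0\}$. By Fourier expansion on the dual group, a $[0,1]$-valued function determined by $\mathcal B$ has the form
$$\sum_{P\in\mathcal B}c_P\,\chi(P),\qquad |c_P|\le1. \tag{2}$$

*3) Storage Codes.* The code $\mathcal C$ has a generator matrix with columns $g_1,\dots,g_N\in\mathbb F^K$, the first $K$ being the unit vectors. A matrix $X\in\mathbb F^{M\times K}$ with columns $x_k$ is stored as $y_n=Xg_n$. For an RS code, $y_n=u(\alpha_n)$, where the $\alpha_n$ are distinct and $u$ has degree less than $K$.

We always assume that $K\ge2$, that $1\le T<N$, and that the $g_n$ are pairwise linearly independent. Every MDS code with $K\ge2$ has the last property.

A set $S\subseteq[N]$ has a *$d$-cover at $n_0$* if it is a union of $d+1$ possibly empty sets, none of which has $g_{n_0}$ in the span of its columns. By (1), $N-T\le(G+1)(K-1)$. So for an MDS code, any $N-T$ servers other than $n_0$ have a $G$-cover at $n_0$.

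**Proposition 2.** *Suppose $S$ has a $d$-cover at $n_0$.*

1. *If $|f|,|f_n|\le1$, then $|\mathbb E\,f(y_{n_0})\prod_{n\in S}f_n(y_n)|\le\|f\|_{U^{d+1}}$.*
2. *If $P(y_{n_0})=\sum_{n\in S}P_n(y_n)$ identically in $\mathbb R/\mathbb Z$ and $P(0)=0$, then $P\in\mathcal N_d$.*

*Proof.* Choose row vectors $w_i$ with $w_ig_{n_0}=1$ and $w_ig_n=0$ on the $i$th set. Replace $X$ by $X+\sum_ih_iw_i$ with $h_i\in V$. This adds $\sum_ih_i$ to $y_{n_0}$, while the $y_n$ in the $i$th set do not depend on $h_i$. One application of Cauchy–Schwarz for each $i$ gives part 1, which is the generalized von Neumann inequality [9]. One difference in each $h_i$ gives part 2. ∎

## II. System Model and Problem Statement

### A. Basic Definitions

Fix $\mathbb F$, $\mathcal C$, $T$ and a finite output alphabet $\Sigma$. A *query space* is any set $\mathcal Q$ of functions $V\to\Sigma$. A *class* is a sequence $(\mathcal Q_M)$ of query spaces, one for each $M$.

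**Definition 1.** A *$T$-private scheme* for $\mathcal Q$ acts on $L$ independent uniform data matrices $X^1,\dots,X^L$, each encoded by $\mathcal C$.

1. From $\phi\in\mathcal Q$ and a finite random variable $U$ independent of the data, the user forms queries $\rho_1,\dots,\rho_N$. For every set $\mathcal T$ of $T$ servers, the law of $\rho_{\mathcal T}$ does not depend on $\phi$.
2. Server $n$ returns an answer $A_n$ from a fixed finite alphabet. It is an arbitrary function of $\rho_n$ and $y_n^1,\dots,y_n^L$.
3. From $\phi$, $U$ and the answers, the user estimates every $\phi(x_k^l)$.

The scheme has *cost* $D$ if the product of the answer alphabet sizes is at most $2^{DL}$. It has *error* $\varepsilon$ if, for every $\phi$ and $k$, the error probability averaged over $l$ is at most $\varepsilon$. It is *one-shot* if $L=1$.

The download rate is $K\log|\Sigma|/D$, so bounded cost means non-vanishing rate.

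**Definition 2.** A class is *privately computable* if for every $\varepsilon>0$ there is a $D$ such that every $\mathcal Q_M$ has a $T$-private scheme of cost $D$ and error $\varepsilon$. The number $L$ may depend on $M$ and $\varepsilon$. If $L=1$ always suffices, the class is *one-shot privately computable*.

**Definition 3.** Let $\mathcal A$ be a family of functions on $V$, given for each $M$. A class is *finitely generated over $\mathcal A$* if for every $\varepsilon>0$ there is an $r$ with the following property. For each $M$ there is a set $\Psi\subseteq\mathcal Q_M$ of size at most $r$ such that every $\phi\in\mathcal Q_M$ agrees, on all but a fraction $\varepsilon$ of $V$, with a function determined by $\Psi$ and at most $r$ members of $\mathcal A$.

The members of $\mathcal A$ depend on $\phi$ and are secret. The set $\Psi$ does not, and is public.

### B. Comparison with Earlier Models and Results

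The schemes of [2] are one-shot and have error zero. Data in a fixed extension field $\mathbb K$, and a fixed block of $B$ functions, fit Definition 1 after expanding the data over $\mathbb F$ and taking $\Sigma=\mathbb K^B$. Several data matrices per function are used in [4], [5]. We do not require the query space to be linear or the queries to belong to it.

The closest structural result we know is that of Bhattacharyya and Gopi [10], who use Gowers norms and polynomial decompositions to bound the size of affine-invariant locally correctable codes. Corollary 1 is a counterpart of their bound. Gowers norms have also been used to bound the leakage of Shamir sharing [11], [12], and their multiplicativity underlies the XOR lemmas of Viola and Wigderson [13]. Lemma 3 combines that idea with a decomposition, since our functions need not have small norm. The use of Ramsey theory against multiparty protocols goes back to [14].

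### C. Additive Functions

Let $\mathbb A=p^{-N}\mathbb Z/\mathbb Z$. For $k\in[K]$ and a set $\mathcal T$ of $T$ servers, let $\mathcal L_{k,\mathcal T}$ be the group of maps $P:V\to\mathbb A$ with $P(0)=0$ for which some $P_n:V\to\mathbb A$ satisfy
$$P(x_k)=\sum_{n\notin\mathcal T}P_n(y_n)\quad\text{for all }X. \tag{3}$$
This is a restriction only if $k\in\mathcal T$. The *additive functions* of the code form the finite group $\mathcal L=\bigcap_{k,\mathcal T}\mathcal L_{k,\mathcal T}$.

**Proposition 3.** *For an RS code over a prime field, $\mathcal L_{k,\mathcal T}=\mathcal P_G$ whenever $k\in\mathcal T$. In particular, $\mathcal L=\mathcal P_G$.*

*Proof.* If $P\in\mathcal P_G$, then $P\circ u$ has degree at most $G(K-1)<N-T$, and interpolation gives (3). Conversely, Proposition 2 gives $\mathcal L_{k,\mathcal T}\subseteq\mathcal N_G$. This group equals $\mathcal P_G$ because $G<N\le p$. ∎

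## III. $T$-Private Computation on Reed–Solomon Coded Data

### A. Scheme Construction

The construction works for every code and uses replicated secret sharing [15]. To compute $P\in\mathcal L$, the user writes $P=\sum_{\mathcal T}P^{\mathcal T}$ uniformly at random, with one share $P^{\mathcal T}\in\mathcal L$ for each set of $T$ servers. Server $n$ receives the shares with $n\notin\mathcal T$.

Fix publicly a representation (3) for each element of $\mathcal L$ and each pair $(k,\mathcal T)$. For each $k$, server $n$ adds up its terms in the $(k,\mathcal T)$-representations of its shares $P^{\mathcal T}$ and returns the result.

**Proposition 4.** *A class that is finitely generated over $\mathcal L$ is one-shot privately computable.*

*Proof.* The answers for column $k$ sum to $P(x_k)$. A coalition $\mathcal T$ does not see $P^{\mathcal T}$, and the other shares are independent and uniform. So the construction is private, and its cost is $NK\log|\mathbb A|$. Run it independently $r$ times on the secret functions of Definition 3, padded with zeros, and let server $k$ also send $\psi(x_k)$ for each $\psi\in\Psi$. The error is at most $\varepsilon$, and the cost does not depend on $M$. ∎

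### B. Proof of the Converse

We first show that many functions can share one set of answers from a coalition. Put $\theta(\varepsilon)=h_2(\varepsilon)+\varepsilon\log|\Sigma|$, where $h_2$ is the binary entropy. A *message from $S$* is a tuple $Z=(z_n(y_n^1,\dots,y_n^L))_{n\in S}$ with deterministic maps $z_n$. For a function $\Phi$ on $V$, write $\Phi_k^L=(\Phi(x_k^l))_{l\le L}$.

**Lemma 1.** *Suppose $\mathcal Q$ has a $T$-private scheme of cost $D$ and error $\varepsilon\le1/2$. Let $\Phi=(\phi_1,\dots,\phi_m)\in\mathcal Q^m$. For every $k$ and $\mathcal T$, there is a message $Z$ from $[N]\setminus\mathcal T$ with at most $2^{mDL}$ values such that*
$$H(\Phi_k^L\mid Z)\le L\,(D+m\theta(\varepsilon)).$$

*Proof.* Sample $\rho_{\mathcal T}$ from its law, which is the same for all functions. For each $i$, sample randomness $U_i$ for $\phi_i$ conditioned on producing $\rho_{\mathcal T}$. Each of the $m$ runs has the correct law, and they share the answers $A_{\mathcal T}$. Let $Z$ collect all the other answers. Fano's inequality and the concavity of $\theta$ give
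$$H(\Phi_k^L\mid Z,U_1,\dots,U_m)\le H(A_{\mathcal T})+mL\theta(\varepsilon)\le L\,(D+m\theta(\varepsilon)).$$
The $U_i$ are independent of the data, so some fixed choice of them satisfies the same bound. ∎

**Lemma 2.** *Suppose that for every $\gamma>0$ there are $m$ and $r$ such that, for every $M$ and every $\Phi\in\mathcal Q_M^m$, some $\mathcal B\subseteq\mathcal A$ of size at most $r$ has $H(\Phi\mid\mathcal B)\le\gamma m$. Then the class is finitely generated over $\mathcal A$.*

*Proof.* For as long as possible, choose $\phi_i\in\mathcal Q_M$ such that $H(\phi_i\mid\phi_1,\dots,\phi_{i-1},\mathcal B)>\gamma$ for every $\mathcal B\subseteq\mathcal A$ of size at most $r$. By the chain rule and the hypothesis, fewer than $m$ functions are chosen. Call their set $\Psi$. Every $\phi\in\mathcal Q_M$ then has $H(\phi\mid\Psi,\mathcal B)\le\gamma$ for some such $\mathcal B$. Any distribution $q$ satisfies $1-\max q\le H(q)$, so the most likely value of $\phi$ given $\Psi$ and $\mathcal B$ is wrong with probability at most $\gamma$. ∎

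The main step shows that messages of bounded rate reveal little more about $\Phi$ than boundedly many polynomials do. The bound must be independent of $L$, so we decompose $\Phi$ rather than the messages.

**Lemma 3.** *Let $S$ have a $d$-cover at $k$. For all $s$ and $D'\ge0$ there is an $r$ with the following property. For every $M$ and every $\Phi:V\to[s]$, some $\mathcal B\subseteq\mathcal N_d$ of size at most $r$ satisfies*
$$H(\Phi_k^L\mid Z)\ge L\,(H(\Phi\mid\mathcal B)-1)$$
*for all $L$ and all messages $Z$ from $S$ with at most $2^{D'L}$ values.*

*Proof.* Choose $\beta\in(0,1)$ and then $\delta\in(0,1)$ so that
$$\kappa:=\beta\log\frac1\beta+\log(1+s\beta)<\frac1{16s},\qquad 2\delta^\beta s\,2^{D'}\le\frac12.$$
By Proposition 1, there is a $\mathcal B$ of bounded size such that, for each $\sigma\in[s]$,
$$\mathbf 1[\Phi=\sigma]=f_\sigma+u_\sigma,\qquad f_\sigma=\Pr[\Phi=\sigma\mid\mathcal B],\qquad \|u_\sigma\|_{U^{d+1}}\le\delta.$$
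Note that $|u_\sigma|\le1$. Define a distribution on $[s]$ by $q_\sigma(x)=(f_\sigma(x)+\beta)/(1+s\beta)$. Given the data, draw $Y_l$ from $q(x_k^l)$ independently for each $l$, and let $Y=(Y_1,\dots,Y_L)$. Since $q$ is a mixture of $f$ and the uniform distribution,
$$h:=H(Y_1\mid x_k^1)\ge H(\Phi\mid\mathcal B).$$
We may assume that $h>1$.

We compare $\Phi_k^L$ with $Y$. For $\boldsymbol\sigma\in[s]^L$,
$$\Pr[\Phi_k^L=\boldsymbol\sigma,\,Z=z]=\sum_{I\subseteq[L]}\mathbb E\Big[\mathbf 1[Z=z]\prod_{l\in I}u_{\sigma_l}(x_k^l)\prod_{l\notin I}f_{\sigma_l}(x_k^l)\Big].$$
The indicator of $Z=z$ is a product over the servers in $S$. Proposition 2 on the space $V^L$, together with multiplicativity, bounds the term indexed by $I$ by $\delta^{|I|}$. We use this when $|I|>\beta L$. For the remaining terms we use the pointwise bound
$$\sum_{|I|\le\beta L}\ \prod_{l\notin I}f_{\sigma_l}\le\beta^{-\beta L}\prod_l(f_{\sigma_l}+\beta)=2^{\kappa L}\prod_lq_{\sigma_l}.$$
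Hence
$$\Pr[\Phi_k^L=\boldsymbol\sigma,\,Z=z]\le2^{\kappa L}\Pr[Y=\boldsymbol\sigma,\,Z=z]+(2\delta^\beta)^L.$$
There are at most $(s2^{D'})^L$ pairs $(\boldsymbol\sigma,z)$. So every set $E$ of pairs satisfies
$$\Pr[(\Phi_k^L,Z)\in E]\le2^{\kappa L}\Pr[(Y,Z)\in E]+2^{-L}. \tag{4}$$

Let $E$ consist of the pairs with $\Pr[\Phi_k^L=\boldsymbol\sigma\mid Z=z]\ge2^{-L(h-1)}$. It contains at most $2^{L(h-1)}$ pairs for each $z$. The variables $W_l=-\log q_{Y_l}(x_k^l)$ are independent and non-negative, with mean $h$ and second moment at most $2s$. The inequality $e^{-w}\le1-w+w^2/2$ for $w\ge0$ gives the Chernoff bound
$$\Pr\Big[\sum_lW_l\le L(h-\tfrac12)\Big]\le e^{-L/(16s)}.$$
Outside this event, $Y$ takes a value whose probability given the data is below $2^{-L(h-1/2)}$. The data determine $Z$, so
$$\Pr[(Y,Z)\in E]\le e^{-L/(16s)}+2^{-L/2}.$$
By the choice of $\kappa$, the right side of (4) is at most a quantity $o_L$ that depends only on $s,\beta,L$ and tends to zero with $L$. The definition of $E$ now gives
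$$H(\Phi_k^L\mid Z)\ge(1-o_L)\,L\,(h-1).$$
Apply this to $t$ independent copies of the data and of $Z$, divide by $t$, and let $t\to\infty$. ∎

**Theorem 1.** *Let $\mathcal C$ be a systematic RS code over a prime field, with $K\ge2$. The following are equivalent for any class.*

1. *It is privately computable.*
2. *It is one-shot privately computable.*
3. *It is finitely generated over $\mathcal P_G$.*

*For a systematic MDS code with $K\ge2$ over any finite field, a privately computable class is finitely generated over $\mathcal N_G$.*

*Proof.* We start with the last statement. Given $\gamma>0$, choose $\varepsilon\in(0,1/2]$ with $\theta(\varepsilon)\le\gamma/2$. Let $D$ be the corresponding cost, and take $m\ge2(D+1)/\gamma$. Apply Lemmas 1 and 3 with $k=1$, $\mathcal T=[T]$, $d=G$, $s=|\Sigma|^m$ and $D'=mD$. For each $\Phi\in\mathcal Q_M^m$ they give a set $\mathcal B\subseteq\mathcal N_G$, of size bounded independently of $M$ and $L$, with
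$$H(\Phi\mid\mathcal B)\le D+m\theta(\varepsilon)+1\le\gamma m.$$
Lemma 2 gives finite generation.

For an RS code over a prime field, $\mathcal N_G=\mathcal P_G$, so 1 implies 3. Propositions 3 and 4 show that 3 implies 2, and 2 clearly implies 1. ∎

**Corollary 1.** *For an RS code over a prime field, let $(\mathcal Q_M)$ be privately computable. If distinct members of $\mathcal Q_M$ differ on a fraction at least $\delta>0$ of $V$, with $\delta$ fixed, then $\log|\mathcal Q_M|=O(M^G)$.*

*Proof.* Take $\varepsilon<\delta/2$ in Definition 3. Distinct members then have distinct approximants, and there are only $2^{O(M^G)}$ approximants. ∎

So among query spaces of constant relative distance, $\mathcal P_G$ has the largest possible dimension up to a constant factor. In particular, $\mathcal P_{G+1}$ is not privately computable, and neither is the space of all functions $V\to\mathbb F$.

## IV. One-Shot $T$-Private Computation on General Linear Codes

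In this section and the next, $\mathbb F$ is prime and $L=1$.

### A. What Bounded Messages Reveal

For a general code, covers need not identify $\mathcal L$. We decompose the messages instead, following the strong regularity method as used in [16]. Call $(k,\mathcal T)$ *relevant* if $k\in\mathcal T\cap[K]$.

**Lemma 4.** *Fix $j,\ell\in\mathbb N$, $\eta>0$ and $\xi:\mathbb N\to(0,1)$. For any $j$ maps $V\to[\ell]$ there is a group $\mathcal B\subseteq\mathcal N_{N-1}$, of order $b$ bounded independently of $M$ and of the maps, with these properties.*

1. *$|\mathbb E\chi(P)|\le\xi(b)$ for every non-zero $P\in\mathcal B$.*
2. *Let $(k,\mathcal T)$ be relevant, and let $Z=(z_n(y_n))_{n\notin\mathcal T}$ with each $z_n$ among the given maps. There are functions $F_c:V\to[0,1]$ determined by $\mathcal B\cap\mathcal L_{k,\mathcal T}$ such that, for all $x$ outside a set of density at most $\xi(b)$,*
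$$\big|\Pr[Z=c\mid x_k=x]-F_c(x)\big|\le\eta\quad\text{for every }c.$$

*Proof.* Put $\zeta=\eta/(2N)$. Choose $\tau(b)\le\xi(b)$ so small that
$$\ell^N\big(N\tau(b)+b^N\sqrt{\tau(b)}\big)\le\eta\,\xi(b)/2,\qquad 2j\ell\,b\,\tau(b)\le\zeta^2/2.$$
Let $f$ range over the $j\ell$ indicators of level sets of the given maps. Apply Proposition 1 repeatedly, with $d=N-1$ and this $\tau$, to obtain groups $\mathcal B_1,\mathcal B_2,\dots$ of orders $b_i$. Use $\delta=1$ for $\mathcal B_1$ and $\delta=\tau(b_i)$ for $\mathcal B_{i+1}$. Write $f^{(i)}=\mathbb E[f\mid\mathcal B_i]$.

By (2), $|\langle f-f^{(i+1)},f^{(i)}\rangle|\le b_i\tau(b_i)$. Also $\langle f,f^{(i)}\rangle=\|f^{(i)}\|_2^2$. Therefore
$$\sum_f\|f^{(i+1)}-f^{(i)}\|_2^2\le\sum_f\big(\|f^{(i+1)}\|_2^2-\|f^{(i)}\|_2^2\big)+\zeta^2/2.$$
The sums on the right telescope to at most $j\ell$. So the left side is at most $\zeta^2$ for some $i\le\lceil2j\ell/\zeta^2\rceil$. Take $\mathcal B=\mathcal B_i$ and write $\tau=\tau(b)$. Part 1 follows from Proposition 1.

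For part 2, define
$$\Lambda((f_n))(x)=\mathbb E\Big[\prod_{n\notin\mathcal T}f_n(y_n)\ \Big|\ x_k=x\Big].$$
The probability in question is $\Lambda((f_n))(x)$ with $f_n=\mathbf 1[z_n=c_n]$. We approximate it in three steps.

First replace each $f_n$ by $f_n^{(i+1)}$. This changes $\Lambda$ by at most $N\tau$ in $L^1$. Indeed, multiply the difference by its sign, which is a function of $y_k$, and telescope. Proposition 2 then applies to each term, with a cover by singletons.

Next replace each $f_n^{(i+1)}$ by $f_n^{(i)}$. Each $y_n$ is uniform given $x_k$, so this changes $\Lambda$ by at most $N\zeta=\eta/2$ at *every* point.

Finally expand by (2). We obtain at most $b^N$ terms $\Lambda((\chi(P_n)))$ with $P_n\in\mathcal B$, with coefficients of modulus at most one. For such a term let $R(X)=\sum_{n\notin\mathcal T}P_n(Xg_n)$. Its squared $L^2$ norm is $\mathbb E\chi(R(X)-R(X'))$, where $X$ and $X'$ share column $k$ and are otherwise independent. By Proposition 1, either this is at most $\tau$, or $R$ depends only on $x_k$. In the second case, setting the other columns to zero gives
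$$R(X)=P(x_k),\qquad P(x)=\sum_{n\notin\mathcal T}P_n(g_n(k)\,x).$$
Then $P\in\mathcal B\cap\mathcal L_{k,\mathcal T}$, and the term equals $\chi(P)$.

Keep only the terms of the second kind, take the real part of their weighted sum, and truncate it to $[0,1]$. Call the result $F_c$. Its error is at most $\eta/2$ plus a function of $L^1$ norm at most $N\tau+b^N\sqrt\tau$. Markov's inequality and a union bound over $c$ finish the proof. ∎

### B. The Characterization

**Theorem 2.** *Let $\mathcal C$ be a systematic linear code over a prime field, with pairwise linearly independent columns. A class is one-shot privately computable if and only if it is finitely generated over $\mathcal L$.*

*Proof.* Proposition 4 gives one direction. For the other, take one-shot schemes of cost $D$ and error $\varepsilon\le1/2$, and let $\Phi\in\mathcal Q_M^m$. Let $J$ be the number of relevant pairs. Lemma 1 gives a message $Z$ for each pair. Apply Lemma 4 to all their component maps, with $\ell=\lfloor2^{mD}\rfloor$ and $\xi(b)=\min\{\eta,1/(2b)\}$.

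Write $\mathcal B_{k,\mathcal T}=\mathcal B\cap\mathcal L_{k,\mathcal T}$. The function $\Pr[Z=c\mid x_k]$ is within $2\eta$ in $L^1$ of a function determined by $\mathcal B_{k,\mathcal T}$. It is therefore within $4\eta$ of $\Pr[Z=c\mid\mathcal B_{k,\mathcal T}]$. Entropy is uniformly continuous on distributions with $\ell^N$ outcomes. So for $\eta$ small in terms of $\ell$ and $N$, we have $I(x_k;Z\mid\mathcal B_{k,\mathcal T})\le1$, and
$$H(\Phi\mid\mathcal B_{k,\mathcal T})\le H(\Phi(x_k)\mid Z)+1\le D+m\theta(\varepsilon)+1. \tag{5}$$

It remains to pass to the intersection of these groups. For a subgroup $\mathcal B'\subseteq\mathcal B$, the collision probability of its values is
$$\frac1{|\mathcal B'|}\sum_{P\in\mathcal B'}|\mathbb E\chi(P)|^2\le\frac5{4|\mathcal B'|}.$$
Hence $\log|\mathcal B'|-\frac12\le H(\mathcal B')\le\log|\mathcal B'|$. Two subgroups satisfy $|\mathcal B'||\mathcal B''|=|\mathcal B'+\mathcal B''||\mathcal B'\cap\mathcal B''|$, so $I(\mathcal B';\mathcal B''\mid\mathcal B'\cap\mathcal B'')\le1$. The Shannon inequality
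$$H(\Phi\mid C)\le H(\Phi\mid A,C)+H(\Phi\mid B,C)+I(A;B\mid C)$$
now gives
$$H(\Phi\mid\mathcal B'\cap\mathcal B'')\le H(\Phi\mid\mathcal B')+H(\Phi\mid\mathcal B'')+1.$$
Iterating and using (5),
$$H(\Phi\mid\mathcal B\cap\mathcal L)\le J\,(D+m\theta(\varepsilon)+2).$$
This is at most $\gamma m$ if we choose first $\varepsilon$ small and then $m$ large. Lemma 2 completes the proof. ∎

Thus, if the size of a bounded download is ignored, the construction of Section III-A can replace every one-shot scheme. Its values in $\mathbb A$ give it more reach than values in $\mathbb F$.

**Example 1.** Let $T=1$, and let $\mathcal C$ be the binary first-order Reed–Muller code of length $N=2^j\ge16$, in systematic form. The vectors $y_n$, $n\in\mathbb F_2^j$, form an affine cube. So $\sum_n(-1)^{|n|}P(y_n)=0$ for every $P\in\mathcal N_{j-1}$, which gives $\mathcal N_{j-1}\subseteq\mathcal L$. The vertices other than a given one are covered by the $j$ facets that avoid it, so Proposition 2 gives $\mathcal L=\mathcal N_{j-1}$.

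This group contains $x\mapsto\sum_iw_ix(i)/2^{j-1}$ for all integers $w_i$, with the bits $x(i)$ read as integers. The user can therefore compute secret integer-weighted sums modulo $N/2$ at bounded cost. By Lucas' theorem, the top bit of such a sum can have degree $N/4\ge j$ over $\mathbb F_2$.

In contrast, a Boolean function of degree at least $j$ has odd weight on some affine $j$-cube, and the translates of an odd-weight word span $\mathbb F_2^N$. If $\mathcal Q$ contains such a function, then $\mathcal C^{\mathcal Q}=\mathbb F_2^N$, and the scheme of [2] has rate zero.

## V. One-Shot $T$-Private Computation with Zero Error

Here $\mathcal C$ is an RS code over a prime field. Theorem 1 does not see what happens on sets of vanishing density, and we now ask whether zero error forces exact structure.

### A. Affine-Invariant Query Spaces

Call a function $\psi$ on $\mathbb F^m$ *$\ell$-simple* if there are maps $z_n:\mathbb F^m\to[\ell]$ and $\Gamma$ such that
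$$\psi(x_1)=\Gamma\big((z_n(y_n))_{n>T}\big)\quad\text{for all }X\in\mathbb F^{m\times K}.$$
Precomposition with an affine map $x\mapsto Ax+v$ preserves this property, since server $n$ can replace $y_n$ by $Ay_n+g_n(1)v$.

We use the Hales–Jewett theorem [17] in the following form. Fix a set $W\subseteq\mathbb F^{1\times K}$, an integer $m$ and a number of colors. For all large $\mu$, every coloring of the $\mu$-row matrices with rows in $W$ is constant on a family $\{X_0+AX':X'\in W^m\}$. Here $A$ is a $0/1$ matrix whose $m$ columns have disjoint non-empty supports. The matrix $X_0$ vanishes on those rows and has its other rows in $W$.

**Lemma 5.** *For each $\ell$ there is a $\mu(\ell)$ such that every non-empty set with an $\ell$-simple indicator has density at least $p^{-\mu(\ell)}$.*

*Proof.* Let $W=\{w:w(1)=0\}$, and take $\mu$ from the Hales–Jewett theorem with $m=1$ and $\ell^N$ colors. We claim that the indicator of $\{0\}\subseteq\mathbb F^\mu$ is not $\ell$-simple. Otherwise, color matrices by their messages, and find a monochromatic family $X(w)=X_0+Aw$, $w\in W$. Let $w^*=(1,0,\dots,0)$. For each $n>T$, the column $g_n$ is not a multiple of $g_1$, so $wg_n=w^*g_n$ for some $w\in W$. Hence $X(w^*)$ produces the same messages as the family. But its first column is non-zero and that of $X(0)$ is zero, a contradiction.

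Now let $E$ have density below $p^{-\mu}$, and take $v\in E$. For a uniform linear map $A$ from $\mathbb F^\mu$, the expected number of $x\ne0$ with $v+Ax\in E$ is below one. Some affine pullback of $E$ is therefore $\{0\}$, so the indicator of $E$ is not $\ell$-simple. ∎

**Lemma 6.** *For each $\ell$ there is an $r$ such that every $\ell$-simple function, in any dimension, is determined by at most $r$ members of $\mathcal P_G$.*

*Proof.* Apply Lemma 4 to the maps $z_n$, with $(k,\mathcal T)=(1,[T])$, $\eta=\ell^{-N}/3$ and $\xi(b)=\frac12p^{-\mu(\ell p^b)}$. By Proposition 3, the $F_c$ are determined by at most $b$ members of $\mathcal P_G$. Let $c(x)$ maximize $F_c(x)$, with ties broken in a fixed order, and put $\psi'(x)=\Gamma(c(x))$.

Let $x$ lie outside the exceptional set. Some message has probability at least $3\eta$ given $x_1=x$. So $F_{c(x)}(x)\ge2\eta$, and $c(x)$ has conditional probability at least $\eta>0$. As $\Gamma$ never errs, $\psi'(x)=\psi(x)$. Thus $\{\psi\ne\psi'\}$ has density at most $\xi(b)$.

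Let each server $n>T$ also send the values at $y_n$ of the polynomials that determine $\psi'$. Interpolation then recovers $\psi'(x_1)$. So the indicator of $\{\psi\ne\psi'\}$ is $\ell p^b$-simple, and by Lemma 5 this set is empty. ∎

**Theorem 3.** *Let $\mathcal C$ be a systematic RS code over a prime field, with $K\ge2$ and $N\ge K+T$. Suppose each $\mathcal Q_M$ is closed under precomposition with affine bijections of $V$. The following are equivalent.*

1. *For some $D$, every $\mathcal Q_M$ has a one-shot $T$-private scheme of cost $D$ and error zero.*
2. *For some $r$, every member of every $\mathcal Q_M$ is determined exactly by at most $r$ members of $\mathcal P_G$.*

*Proof.* Section III-A shows that 2 implies 1. Assume 1, put $\ell=\lfloor2^D\rfloor$, and take $r$ from Lemma 6. By [16, Theorem 1.7], there is an $m$ with the following property for $M\ge m$. A function $V\to\mathbb F$ is determined by $r$ polynomials of degree at most $G$ whenever all its restrictions to $m$-dimensional affine subspaces are.

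Fix a possible tuple of queries to the servers $[T]$, and color data matrices by the answers of these servers. For $M\ge M_0(m,D)$, the Hales–Jewett theorem with $W=\mathbb F^{1\times K}$ makes these answers constant on a family $X_0+AX'$, with $A$ injective.

By privacy, for every $\phi\in\mathcal Q_M$ some possible value of the user's randomness produces the fixed queries. Fix that value. On the family, the other servers' answers then determine $\phi(x_1)$. So $x'\mapsto\phi(X_0g_1+Ax')$ is $\ell$-simple.

By affine invariance, every restriction of every $\phi$ to an $m$-dimensional affine subspace is $\ell$-simple. Lemma 6 and the choice of $m$ show that the indicator of each level set of $\phi$ is determined by $r$ members of $\mathcal P_G$. Hence $\phi$ is determined by $r|\Sigma|$ of them. For $M<M_0$ the coordinates suffice, since $G\ge1$. ∎

### B. A Scheme Beyond Polynomials

Without invariance, a systematic server can certify that its column lies in a sparse public set. On that set the other servers can run a local decoder. We use the codes of Yekhanin [18] in the formulation of Raghavendra [19]. Briët and Labib [20] used these codes to show that certain averages over progressions cannot be uniformly approximated by low-degree polynomial phases.

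Let $p=2^t-1\ge7$ be prime, and take $N=4$, $K=2$, $T=1$, so that $G=2$.

*The code.* Let $\omega$ generate $\mathbb F_{2^t}^*$, which has order $p$. Since $1+\omega$ is a power of $\omega$, there are distinct $c_2,c_3,c_4\in\mathbb F_p$ with $\omega^{c_2}+\omega^{c_3}+\omega^{c_4}=0$. Translate them so that all are non-zero. Use the evaluation points $\alpha_1=0$ and $\alpha_n=1/c_n$, and put $c_{k,n}=1/(\alpha_n-\alpha_k)$. Then $c_{1,n}=c_n$, and
$$(c_{2,1},c_{2,3},c_{2,4})=-c_2(1,1,1)+\lambda\,(0,\ c_4-c_2,\ c_3-c_2),\qquad\lambda=\frac{-c_2^2}{(c_2-c_3)(c_2-c_4)}.$$
With $\omega_1=\omega$ and $\omega_2=\omega^{1/\lambda}$, we get $\sum_{n\ne k}\omega_k^{c_{k,n}}=0$ for $k=1,2$. Repeated squaring gives
$$\sum_{n\ne k}\omega_k^{s\,c_{k,n}}=0\quad\text{for all }s\in\langle2\rangle\subseteq\mathbb F_p^*. \tag{6}$$

*The query space.* The subgroup $\langle2\rangle$ has order $t$, so it consists of the $a$th powers, where $a=(p-1)/t$. Let $\nu=\lfloor M^{1/a}\rfloor$. For $I\subseteq[\nu]$ of size $p-1$, define
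$$u_I=(\mathbf 1_I)^{\otimes a},\qquad v_I=(\mathbf 1_{[\nu]\setminus I})^{\otimes a},$$
padded with zeros to length $M$. Then $\langle u_I,v_J\rangle=|I\setminus J|^a$, which is zero if $I=J$ and lies in $\langle2\rangle$ otherwise. In particular, the $v_J$ are distinct. Let $\mathcal Q_M$ be the space of all functions $V\to\mathbb F$ supported on the points $v_J$.

*The scheme.* Encode the values of $\phi$ by $t$ bits. Treat each bit position and each $k$ separately, with fresh randomness. Split the table $(b_I)$ of bits at that position uniformly as $b=b'+b''$ over $\mathbb F_2$. Server $k$ receives $b'$. It returns $b'_J$ if $x_k=v_J$, and a special symbol if there is no such $J$. Each server $n\ne k$ receives $b''$ and returns
$$\sum_Ib''_I\,\omega_k^{\langle u_I,\ c_{k,n}y_n\rangle}\in\mathbb F_{2^t}.$$

**Theorem 4.** *Let $p=2^t-1\ge7$ be prime. For this $[4,2]$ RS code over $\mathbb F_p$, the linear space $\mathcal Q_M$ has dimension $\Theta(M^t)$. It has a one-shot $1$-private scheme of error zero and cost $2t(3t+2)$. For every fixed $r$ and all large $M$, there is no set of $r$ public functions $V\to\mathbb F$ such that each member of $\mathcal Q_M$ is determined exactly by them and $r$ polynomials of degree less than $t$.*

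*Proof.* The dimension is $\binom\nu{p-1}=\Theta(M^t)$. Each server sees one share of each table, so the scheme is private. Each of the $2t$ runs downloads at most $3t+2$ bits.

If server $k$ sends the special symbol, then $\phi(x_k)=0$. Otherwise $x_k=v_J$ for some $J$. We have $y_n=x_k+(\alpha_n-\alpha_k)h$ for some $h\in V$, and so $c_{k,n}y_n=h+c_{k,n}v_J$. By (6), the other three answers sum to
$$\sum_Ib''_I\,\omega_k^{\langle u_I,h\rangle}\sum_{n\ne k}\omega_k^{c_{k,n}\langle u_I,v_J\rangle}=b''_J\,\omega_k^{\langle u_J,h\rangle}.$$
This is non-zero exactly when $b''_J=1$. The user thus learns $b_J=b'_J+b''_J$.

Finally, $r$ fixed functions and $r$ polynomials of degree less than $t$ determine only $p^{O(M^{t-1})}$ functions $V\to\mathbb F$ in all. For large $M$ this is fewer than $|\mathcal Q_M|$. ∎

## VI. Conclusions and Future Work

For RS storage over a prime field, the degree bound of the star-product scheme binds every one-round scheme of non-vanishing rate. Up to public functions, post-processing and small error, only polynomials of degree at most $G$ can be computed privately. For one-shot schemes on other codes over prime fields with pairwise independent columns, the additive functions $\mathcal L$ take their place.

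Several questions remain. Over non-prime fields we proved only that finite generation over $\mathcal L$ suffices and that, for MDS codes, finite generation over $\mathcal N_G$ is necessary. We have not extended Theorem 2 to unbounded $L$, or any result to interactive schemes. We do not know how the number of polynomials must grow with the cost. Finally, Theorem 4 leaves open whether a fixed code can support a zero-error query space of superpolynomial dimension at bounded cost.
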